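# Sharp convergence thresholds for projected iterative refinement of low-rank Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-precision iterative refinement for $AX+XA^T+W=0$ truncates each residual at a relative tolerance $\eta$, solves correction equations to relative residual $\omega$, and projects the update onto the positive semidefinite cone. Assuming that residuals and updates are evaluated exactly, we determine up to constant factors the largest condition number $\kappa$ for which convergence can be guaranteed independently of the solver. Without truncation, the $LDL^T$-type formulation reaches order $\omega^{-1}$. The Cholesky-type formulation, with the accuracy requirement imposed on each of its two solves, reaches only $\omega^{-1/2}$ in general and $\omega^{-2/3}$ for dissipative $A$. With exact solves and boundedly many discarded eigenvalues, the threshold is $\eta^{-1}$, and at this order an open set of starting points can converge to wrong limits. For symmetric $A$ and exact solves, the threshold for a dimension-independent convergence rate is $\eta^{-2}$.

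**Novelty statement.** We prove a dimension-free bound on the residual growth caused by the projection. It is $O(\sqrt\kappa)$ for every dissipative $A$. Explicit examples match the resulting convergence conditions and separate the two formulations.

## 1. Introduction

We are concerned with the limits of iterative refinement (IR) for the Lyapunov equation
$$
\mathcal L(X)+W=0,\qquad \mathcal L(X):=AX+XA^T,\qquad A,W\in\mathbb R^{n\times n},\tag{1.1}
$$
where $A$ is Hurwitz and $W$ is positive semidefinite (PSD). In model order reduction $W$ has low rank, and the solution is sought in the form $ZZ^T$ or $ZYZ^T$.

Benner et al. [1] refine a Cholesky-type factor by splitting the residual into two semidefinite parts and solving one correction equation for each. Benner and Liu [2] add an $LDL^T$-type variant, which needs a single indefinite solve, and analyze the rounding errors of both. Their analysis indicates that a solver with unit roundoff $u_s$ can treat condition numbers $\kappa$ of order $u_s^{-1}$ in either formulation, and it suggests a residual truncation tolerance $\eta\in O(\kappa u_s)$.

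Both schemes discard the negative eigenvalues of each update. The relative size $\eta_n$ of the discarded part is assumed small in [2, (A3)], and it remains in the bound on the limiting residual [2, Thm. 2.1]. Zhang and Zhou [6] make the same assumption for Riccati equations. The closest a priori estimate we know is due to Kressner et al. [4, Lem. 2.1], who project once at the end of a restarted Krylov method. It bounds the growth of the residual by a factor $O(\kappa)$.

In this paper we determine when the assumption on $\eta_n$ can be removed. Table 1.1 summarizes the answer. The solver accuracy $\omega$ should be thought of as a modest multiple of $u_s$.

**Table 1.1.** Order of the largest $\kappa$ for which convergence is guaranteed in the model of Section 2.1.

| Scheme | $A$ Hurwitz | $A$ symmetric |
|---|---|---|
| $LDL^T$-type, $\eta=0$ | $\omega^{-1}$ | $\omega^{-1}$ |
| Cholesky-type, $\eta=0$ | $\omega^{-1/2}$ | $\omega^{-2/3}$ |
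| Either type, $\omega=0$ | $\eta^{-1}$ (a) | $\eta^{-2}$ (b) |

(a) For a bounded number of discarded nonzero eigenvalues per step. (b) For convergence at a rate independent of $n$.

The first row is the range anticipated in [2], and the other two are our main results. They are consistent with [2, Thm. 2.1], since $\eta_n$ does not tend to zero in our nonconvergent examples. The cause is a mismatch of norms. The projection does not increase the error but may increase the residual, whereas truncation and splitting introduce perturbations proportional to the residual.

Section 2 proves the sufficient conditions. Lower bounds for truncation and for the Cholesky-type splitting follow in Sections 3 and 4, and Section 5 concludes. Each theorem is stated after the derivation that proves it.

We write $\|\cdot\|$ for the Frobenius norm and the operator norm it induces, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|_2$ for the spectral norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants. A symmetric matrix has the spectral splitting $Y=Y_+-Y_-$, with $Y_\pm\succeq0$ and $Y_+Y_-=0$. We set
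$$
\mathcal R(Y)=\mathcal L(Y)+W,\qquad \mathcal G(B)=-\mathcal L^{-1}(B)=\int_0^\infty e^{\tau A}Be^{\tau A^T}d\tau,
$$
so that $X=\mathcal G(W)$ and $\mathcal G$ preserves semidefiniteness. Finally,
$$
\kappa=\|\mathcal L\|\|\mathcal L^{-1}\|,\quad \mu=\max\{0,\lambda_{\max}(A+A^T)\},\quad \nu=\frac{\mu}{\|\mathcal L\|},\quad \chi=\sqrt{\kappa+\nu\kappa^2}.
$$
Applying $\mathcal L$ to matrices $xx^T$ shows that $\sqrt2\|A\|_2\le\|\mathcal L\|$ and $\nu\le1$. We call $A$ dissipative if $\mu=0$, in which case $\chi=\sqrt\kappa$.

## 2. Projected IR framework

### 2.1. The two formulations

Let $\mathcal T_\eta(R)$ retain the eigenvalues of $R$ of modulus at least $\eta\|R\|_2$, where $0\le\eta<1$. A symmetric matrix $C$ is an *$\omega$-accurate solution for $B$* if
$$
\|\mathcal L(C)+B\|\le\omega\bigl(\|\mathcal L\|\|C\|+\|B\|\bigr).\tag{2.1}
$$
This is assumption (A1) of [2] with $d_1u_s=d_2u_s=\omega$. One refinement step is
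$$
R_i=\mathcal R(X_i),\qquad Y_i=X_i+C_i,\qquad X_{i+1}=(Y_i)_++\Xi_i.\tag{2.2}
$$

- In *$LDL^T$-type IR*, $C_i$ is $\omega$-accurate for $\mathcal T_\eta(R_i)$.
- In *Cholesky-type IR*, $C_i=C_i^+-C_i^-$, where $C_i^\pm\succeq0$ is $\omega$-accurate for $\mathcal T_\eta(R_i)_\pm$.

The two coincide for $\omega=0$. The symmetric term $\Xi_i$ allows for rank truncation and rounding in the update. It is zero in all our examples.

For the Cholesky-type scheme, [2, sect. 2.4] assumes a bound of the form (2.1) for the difference $C_i^+-C_i^-$. When such a bound holds with modest constants, the step is an $LDL^T$-type step in our sense. We study what follows from the accuracy of the individual solves.

Each example below may be enlarged by a diagonal block with coefficient $-I$ on which the iterate is exact. This changes neither the iteration on the original block nor the stated bounds on $\kappa$. A zero right-hand side in the new block gives $\operatorname{rank}W\ll n$. A large one makes the relative error of the starting point arbitrarily small.

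### 2.2. Effect of the projection on the residual

**Assumptions and notation.** Let $Y$ be symmetric, and put
$$
F=\mathcal R(Y),\qquad N=Y_-,\qquad a=\|A\|_2,\qquad M=\mu I-A-A^T.
$$
Then $0\preceq M\preceq4aI$. Since $Y_+$ is the metric projection of $Y$ onto a closed convex set containing $X$,
$$
\max\{\|N\|,\|Y_+-X\|\}\le\|Y-X\|\le\|\mathcal L^{-1}\|\|F\|.\tag{2.3}
$$
Hence $\|\mathcal R(Y_+)\|\le\kappa\|F\|$, which is essentially the estimate of [4].

To improve it we use $W\succeq0$. Testing the equation with the negative part, as in the classical proof of the weak maximum principle, gives
$$
\langle N,W\rangle+\operatorname{tr}(NMN)=\langle N,F\rangle+\mu\|N\|^2\le\chi^2\|F\|^2/\|\mathcal L\|.\tag{2.4}
$$
Both terms on the left are nonnegative.

We may assume $N\ne0$ and, after an orthogonal change of basis, $Y=\operatorname{diag}(y_j)$. Let $\mathcal I=\{k:y_k<0\}$ and $n_k=-y_k$ for $k\in\mathcal I$. Let $J$ have the columns $e_k$, $k\in\mathcal I$, and put $N_0=J^TNJ$ and $W_0=J^TWJ$. For $1\le j\le n$ and $k\in\mathcal I$, define
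$$
t_{jk}=\frac{n_k}{|y_j|+n_k},\qquad \beta^2=\sum_{j=1}^n\sum_{k\in\mathcal I}t_{jk}^2W_{jk}^2.
$$
If $j,k\in\mathcal I$, then $t_{jk}+t_{kj}=1$ and so $t_{jk}^2+t_{kj}^2\ge1/2$. Therefore
$$
\|W_0\|^2\le4\sum_{j,k\in\mathcal I}t_{jk}^2W_{jk}^2\le4\beta^2.\tag{2.5}
$$

**Entries of the projected residual.** The $(j,k)$ entry of $\mathcal R(Y_+)$ equals $F_{jk}$ if $j,k\notin\mathcal I$, and it equals $W_{jk}$ if $j,k\in\mathcal I$. For $j\notin\mathcal I$ and $k\in\mathcal I$ it equals $W_{jk}+y_jA_{kj}$, while
$$
F_{jk}=W_{jk}+(y_j+n_k)A_{kj}+n_kM_{jk}.
$$
Eliminating $A_{kj}$ gives
$$
\mathcal R(Y_+)_{jk}=(1-t_{jk})F_{jk}+t_{jk}W_{jk}-(1-t_{jk})(MN)_{jk}.
$$
Collect the terms in $F$, $W$ and $MN$ into three symmetric matrices. By (2.5) and $\|MN\|^2\le4a\operatorname{tr}(NMN)$,
$$
\|\mathcal R(Y_+)\|\le\|F\|+2\beta+\sqrt{8a\operatorname{tr}(NMN)}.\tag{2.6}
$$

**A bound for $\beta$.** Define the $n\times|\mathcal I|$ matrices
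$$
U_{jk}=t_{jk}^2W_{jk},\qquad U'_{jk}=\frac{y_j}{|y_j|+n_k}\,t_{jk}W_{jk}.
$$
They satisfy
$$
\langle U,WJ\rangle=\beta^2,\qquad YU=U'N_0,\qquad\|U\|^2+\|U'\|^2\le\beta^2.
$$
Let $V=(a^2N_0^2+U^TU/16)^{1/2}\succ0$. Then $\|N_0V^{-1}\|_2\le1/a$ and $\|UV^{-1}\|_2\le4$. Operator monotonicity of the square root gives $V\succeq aN_0$, and hence
$$
\|V-aN_0\|^2\le\operatorname{tr}\bigl((V-aN_0)(V+aN_0)\bigr)=\|U\|^2/16\le\beta^2/16.
$$
This is a special case of the Powers–Størmer inequality [5].

Expanding $\operatorname{tr}(Z^TWZ)\ge0$ with $Z=UV^{-1/2}-JV^{1/2}$ yields
$$
2\beta^2\le\operatorname{tr}(V^{-1}U^TWU)+\langle V,W_0\rangle.
$$
Since $W=F-AY-YA^T$, the first term is
$$
\langle F,UV^{-1}U^T\rangle-2\operatorname{tr}(U^TAU'N_0V^{-1})\le4\beta\|F\|+2\|U\|\|U'\|\le4\beta\|F\|+\beta^2.
$$
By (2.5), the second is at most $a\langle N,W\rangle+\beta^2/2$. Thus $\beta^2\le8\beta\|F\|+2a\langle N,W\rangle$, and so
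$$
\beta\le8\|F\|+\sqrt{2a\langle N,W\rangle}.
$$
Substituting into (2.6) and using (2.4), we obtain
$$
\|\mathcal R(Y_+)\|\le17\|F\|+4\sqrt{a\bigl(\langle N,W\rangle+\operatorname{tr}(NMN)\bigr)}\le(17+4\chi)\|F\|.
$$

**Symmetric coefficients.** Let $A=-D$ with $D\succ0$, so that $\kappa=\lambda_{\max}(D)/\lambda_{\min}(D)$. Put $D_0=J^TDJ$ and $f=\|F\|_2$. Then
$$
D_0N_0+N_0D_0=J^TFJ-W_0\preceq fI.
$$
Solving this Lyapunov inequality gives $N_0\preceq fD_0^{-1}/2$. It follows that $\|D^{1/2}N^{1/2}\|_2^2\le f/2$ and $\|N\|_2\le f/(2\lambda_{\min}(D))$, so $\|DN\|_2\le\sqrt\kappa f/2$. Since $\mathcal R(Y_+)=F-DN-ND$, we have proved the following.

**Theorem 2.1.** *Let $A$ be Hurwitz and $W\succeq0$. For every symmetric $Y$,*
$$
\|\mathcal R(Y_+)\|\le\alpha\|\mathcal R(Y)\|,\qquad\alpha:=\min\{\kappa,\,17+4\chi\}.
$$
*If $A$ is symmetric, then also $\|\mathcal R(Y_+)\|_2\le(1+\sqrt\kappa)\|\mathcal R(Y)\|_2$.*

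For dissipative $A$ the factor is $O(\sqrt\kappa)$, with no sector condition and no dependence on $n$.

### 2.3. Convergence analysis

Suppose that $\omega\kappa<1$, that $\|\Xi_i\|\le\xi$, and that each residual truncation discards at most $r$ nonzero eigenvalues. Put $f_i=\|\mathcal R(Y_i)\|$ and, for $i\ge2$, $g_i=\alpha f_{i-1}+\|\mathcal L\|\xi$. Theorem 2.1, (2.3) and $\alpha\le\kappa$ give
$$
\|R_i\|\le g_i,\qquad\|\mathcal L\|\|X_i-X\|\le(\kappa/\alpha)g_i.
$$
In the identity
$$
\mathcal R(Y_i)=\bigl(R_i-\mathcal T_\eta(R_i)\bigr)+\bigl(\mathcal L(C_i)+\mathcal T_\eta(R_i)\bigr),\tag{2.7}
$$
the first term has norm at most $\sqrt r\,\eta g_i$.

In $LDL^T$-type IR, writing $C_i=(Y_i-X)-(X_i-X)$ and using (2.1) gives
$$
f_i\le\sqrt r\,\eta g_i+\omega\bigl(\kappa f_i+(\kappa/\alpha)g_i+g_i\bigr).
$$

In Cholesky-type IR, let $d$ be the left side of (2.1) for one of the two solves. Then $d\le\omega\kappa(\|B\|+d)+\omega\|B\|$, so $d\le2\omega\kappa\|B\|/(1-\omega\kappa)$. The norms of the two right-hand sides sum to at most $\sqrt2g_i$. Hence
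$$
f_i\le\Bigl(\sqrt r\,\eta+\frac{3\omega\kappa}{1-\omega\kappa}\Bigr)g_i.
$$

In both cases $g_{i+1}\le\rho g_i+\|\mathcal L\|\xi$, with $\rho$ as in the next theorem. Its last assertion follows directly from (2.7) and Theorem 2.1.

**Theorem 2.2.** *Under the assumptions of this subsection, let*
$$
\rho=\frac{\alpha\sqrt r\,\eta+2\omega\kappa}{1-\omega\kappa}\quad(LDL^T\text{-type}),\qquad
\rho=\frac{\alpha(\sqrt r\,\eta+3\omega\kappa)}{1-\omega\kappa}\quad(\text{Cholesky-type}).
$$
*If $\rho<1$, then from every starting point*
$$
\limsup_{i\to\infty}\|R_i\|\le\frac{\|\mathcal L\|\xi}{1-\rho},
$$
*and $\|R_i\|=O(\rho^i)$ when $\xi=0$. If $A$ is symmetric and $\omega=\xi=0$, then, regardless of $r$ and $\rho$,*
$$
\|R_{i+1}\|_2\le\eta(1+\sqrt\kappa)\|R_i\|_2.\tag{2.8}
$$

For bounded $r$, it therefore suffices that $\eta\chi$ be small, together with $\omega\kappa$ for the $LDL^T$ type or $\omega\kappa\chi$ for the Cholesky type.

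The condition on $\omega\kappa$ is needed for the usual reason. Take $A=-\operatorname{diag}(1,\kappa)$, $X=I$ and $X_i=I+te_1e_1^T$ with $0<|t|<1$. If $\omega\kappa\ge1/2$, then $C_i=-2te_1e_1^T$ satisfies (2.1), and the error only changes sign. We now turn to the other two conditions.

## 3. Lower bounds for residual truncation

All correction equations in this section are solved exactly.

### 3.1. A family of equations of order three

For $s\ge1$, $0<\varepsilon\le1/2$ and $\gamma=1/16$, let
$$
A=\begin{bmatrix}\gamma&0&-2\\2\gamma s&-s^2&-3s\\0&s&\varepsilon-1\end{bmatrix},\qquad
W=2\begin{bmatrix}1\\s\\1\end{bmatrix}\begin{bmatrix}1\\s\\1\end{bmatrix}^T,\qquad
X_*=\operatorname{diag}(0,1,1).\tag{3.1}
$$

**Conditioning.** The characteristic polynomial of $A$ is $p(z)=z^3+a_2z^2+a_1z+a_0$, where
$$
a_2=s^2+1-\gamma-\varepsilon,\qquad a_1=(4-\gamma-\varepsilon)s^2-\gamma(1-\varepsilon),\qquad a_0=\gamma\varepsilon s^2.
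$$
Since $s^2\le a_2\le2s^2$ and $3s^2\le a_1\le4s^2$, we have $p(-\gamma\varepsilon/4)>0>p(-\gamma\varepsilon/2)$. Hence
$$
p(z)=(z+\theta)(z^2+bz+c),\qquad \varepsilon/64<\theta<\varepsilon/32,
$$
with $b=a_2-\theta\in[s^2,2s^2]$ and $c=a_0/\theta\in[2s^2,4s^2]$. Thus $A$ is Hurwitz.

For real $\tau$ we have $|c-\tau^2+\mathrm ib\tau|\gtrsim s^2+s^2|\tau|+\tau^2$. Indeed, $|c-\tau^2|\ge(c+\tau^2)/3$ unless $c/2\le\tau^2\le2c$, and in that range $b|\tau|\ge(c+\tau^2)/12$. Every $2\times2$ minor of $\mathrm i\tau I-A$ is $O(s^2+s^2|\tau|+\tau^2)$, so
$$
\|(\mathrm i\tau I-A)^{-1}\|_2\lesssim|\mathrm i\tau+\theta|^{-1}.
$$
The eigenvalue $-2\theta$ of $\mathcal L$ and Plancherel's formula for $\mathcal G$ now give
$$
\frac1{2\theta}\le\|\mathcal L^{-1}\|\le\frac1{2\pi}\int_{\mathbb R}\|(\mathrm i\tau I-A)^{-1}\|_2^2\,d\tau\lesssim\frac1\theta.
$$

Clearly $\|\mathcal L\|\asymp s^2$ and $\mu\ge2\gamma$. Maximizing over $x_2$ gives
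$$
x^TAx\le\gamma x_1^2-2x_1x_3+(\gamma x_1-x_3)^2,
$$
so $\mu\asymp1$. Altogether,
$$
\kappa\asymp s^2/\varepsilon,\qquad\nu\asymp s^{-2},\qquad\chi\asymp s/\varepsilon.\tag{3.2}
$$
Up to constants, the family covers the whole range $1/\kappa\lesssim\nu\le1$.

**A spurious fixed point.** Direct multiplication gives $\mathcal R(X_*)=K_*+\Delta_*$, where
$$
K_*=\begin{bmatrix}2&2s&0\\2s&0&0\\0&0&0\end{bmatrix}=\mathcal L(16e_1e_1^T),\qquad\Delta_*=2\varepsilon e_3e_3^T.\tag{3.3}
$$
The nonzero eigenvalues of $K_*$ are $1\pm\sqrt{1+4s^2}$. The larger modulus exceeds $2s$, and the smaller exceeds one third of the larger. For $\varepsilon/s\le\eta\le1/3$, truncation therefore returns $K_*$. The exact correction is $-16e_1e_1^T$, the update is $\operatorname{diag}(-16,1,1)$, and the projection removes the entire correction.

**Theorem 3.1.** *The equation (3.1) satisfies (3.2). For $\varepsilon/s\le\eta\le1/3$, the matrix $X_*\ne X$ is a fixed point of both IR formulations with exact solves. In particular, convergence can fail with $\eta\chi\asymp1$ and $r=1$.*

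Any other compression rule that deletes the entry $2\varepsilon$ and keeps $K_*$ has the same fixed point.

### 3.2. Stability of the fixed point

We next show that the failure requires neither an exceptional nor an inaccurate starting point. Take $s=1$ and $\varepsilon\le\eta\le1/3$. For $\sigma\ge1$, replace $A$, $W$ and $X_*$ by
$$
A\oplus(-1),\qquad W\oplus2\sigma,\qquad\operatorname{diag}(0,1,1,\sigma).\tag{3.4}
$$
We still have $\kappa\asymp1/\varepsilon$. Also $X-X_*=\mathcal G(\Delta_*)-16e_1e_1^T$ has norm $O(1)$, so $X_*$ has relative error $O(1/\sigma)$.

**The reduced iteration.** Let $\Delta_i=R_i-\mathcal T_\eta(R_i)$, and define
$$
Y(\Delta)=X+\mathcal L^{-1}(\Delta),\qquad K(\Delta)=\mathcal L\bigl(Y(\Delta)_-\bigr).
$$
By (2.7), $Y_i=Y(\Delta_i)$ and $R_{i+1}=\Delta_i+K(\Delta_i)$. Thus $\Delta_{i+1}=\Phi(\Delta_i)$, where $\Phi(\Delta)$ is the discarded part of $\Delta+K(\Delta)$.

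We have $Y(\Delta_*)=\operatorname{diag}(-16,1,1,\sigma)$. For $\Delta$ near $\Delta_*$, the matrix $Y(\Delta)$ has exactly one negative eigenvalue, with a smooth unit eigenvector $w$. The matrix $K(\Delta)$ then has rank two and range $\operatorname{span}\{w,Aw\}$. Let $Q(\Delta)$ be the orthogonal projector onto this plane.

**Sensitivity of the plane.** We claim that
$$
\limsup_{\varepsilon\to0}\ \sup_{\sigma\ge1}\ \sup_{\|H\|=1}2\varepsilon\,\|Q'(\Delta_*)[H]\|_2\le\frac{6\sqrt5}{62}<\frac14.\tag{3.5}
$$
At $\varepsilon=0$ the matrix $A$ has a simple zero eigenvalue, with right and left eigenvectors
$$
v=(32,1,1,0)^T,\qquad y=(2,-1,-1,0)^T,\qquad y^Tv=62.
$$
Its other eigenvalues lie in the open left half-plane, and $\theta/\varepsilon\to1/62$. Hence the simple eigenvalue $-2\theta$ is the only eigenvalue of $\mathcal L$ that tends to zero. Uniformly for $\|H\|=1$,
$$
2\varepsilon\mathcal L^{-1}(H)\to-\frac{y^THy}{62}\,vv^T,\qquad|y^THy|\le6.
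$$

A perturbation $Z$ of $Y(\Delta_*)$ moves $w=e_1$ with velocity $-(Y(\Delta_*)+16I)^\dagger Ze_1$. This linear map of $Z$ is bounded uniformly in $\sigma$. The derivative of the projector with respect to $w$ is continuous at $\varepsilon=0$. It therefore suffices to consider $Z=vv^T$ and $\varepsilon=0$.

The velocity of $w$ is then $-\frac{32}{17}(0,1,1,0)^T$. The matrix $A$ maps both this vector and $e_1$ to multiples of $(1,2,0,0)^T$. To first order, the plane thus lies in $\mathbb R^3$ and has normal $w\times(1,2,0)$. This normal has value $(0,0,2)$ and velocity $-\frac{32}{17}(-2,1,-1)$. The plane turns with speed $16\sqrt5/17<\sqrt5$, which proves (3.5).

For all sufficiently small $\varepsilon$ we can therefore choose a ball around $\Delta_*$ on which:

- $\|Q(\Delta)-Q(\Delta')\|_2\le\Lambda\|\Delta-\Delta'\|$ and $(\Lambda+1)\|\Delta\|\le1/4$, for some $\Lambda$;
- both nonzero eigenvalues of $K(\Delta)$ have modulus above $1$;
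- truncation of $\Delta+K(\Delta)$ keeps two eigenvalues of modulus above $1$ and discards two of modulus below $1/2$.

**Contraction of successive differences.** Let $\varphi$ be the continuous piecewise linear function with $\varphi(\lambda)=\lambda$ for $|\lambda|\le1/2$, $\varphi(\lambda)=0$ for $|\lambda|\ge1$, and linear interpolation in between. It is $1$-Lipschitz, and hence $1$-Lipschitz on symmetric matrices in the Frobenius norm [3, Lem. VII.5.5].

For $\Delta$ in the ball, write $K=K(\Delta)$, $Q=Q(\Delta)$ and $\Delta^\circ=(I-Q)\Delta(I-Q)$. Then
$$
\varphi(\Delta+K)=\Phi(\Delta),\qquad\varphi(\Delta^\circ+K)=\Delta^\circ,\qquad\|\Delta-\Delta^\circ\|\le\sqrt2\|Q\Delta\|.
$$
Consequently
$$
\|\Phi(\Delta)-\Delta\|\le2\sqrt2\,\|Q(\Delta)\Delta\|.\tag{3.6}
$$

Suppose that $\Delta'=\Phi(\Delta)$ also lies in the ball. As a spectral part of $\Delta+K$, it satisfies $(\Delta+K)\Delta'=\Delta'^2$. Thus
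$$
\|Q\Delta'\|\le\|K\Delta'\|\le\|\Delta'-\Delta\|\|\Delta'\|,
$$
and so
$$
\|Q(\Delta')\Delta'\|\le(\Lambda+1)\|\Delta'\|\|\Delta'-\Delta\|\le\tfrac14\|\Delta'-\Delta\|.
$$
Applying (3.6) to $\Delta'$ gives $\|\Phi(\Delta')-\Delta'\|\le2^{-1/2}\|\Delta'-\Delta\|$.

As $X_1\to X_*$, both $\Delta_1$ and $\Delta_2$ tend to $\Delta_*$. For $X_1$ close enough to $X_*$, induction and summation of the geometric series show that all $\Delta_i$ remain as close to $\Delta_*$ as desired, and that they converge.

**Theorem 3.2.** *There is $\varepsilon_0>0$ such that the following holds for (3.4) whenever $0<\varepsilon\le\varepsilon_0$, $\varepsilon\le\eta\le1/3$ and $\sigma\ge1$. For every neighborhood of $X_*$, IR with exact solves remains in that neighborhood and converges, from every starting point sufficiently close to $X_*$. Thus, with $\kappa\asymp1/\varepsilon$, an open set of starting points of relative error $O(1/\sigma)$ converges to matrices that do not solve (1.1).*

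If $\eta=\kappa u_s$ and $u_s$ is small, the hypotheses hold with $\varepsilon\asymp\sqrt{u_s}$. This choice of tolerance can therefore fail at $\kappa\asymp u_s^{-1/2}$. A fixed tolerance limits the guaranteed range to $O(1/\eta)$ at every solver precision.

In [2, sect. 4.5], refinement with $\eta=10^{-4}$ and retained factors fails on the benchmark `iss` even after a switch to fp64. Theorem 3.2 gives a mechanism for such behavior. We have not tested whether it is responsible in that run.

### 3.3. Symmetric coefficient matrices

**Absence of spurious fixed points.** If $A+A^T\prec0$, a different construction is needed. Let $X_*\ne X$ be a fixed point with exact solves, let $K=\mathcal T_\eta(\mathcal R(X_*))$, and let $\Delta$ be the discarded part. Then $K\Delta=0$ and $K=\mathcal L(N)$, with $0\ne N\succeq0$ and $X_*N=0$.

The quadratic form of $K$ vanishes on $\ker N$. It therefore also vanishes on the orthogonal projection $\mathcal S$ of $\ker K$ onto $\operatorname{range}N$. A vector $z\in\operatorname{range}N$ orthogonal to $\mathcal S$ is orthogonal to $\ker K$, so $\Delta z=0$ and $z^TKz=z^TWz\ge0$. Summing over these three orthogonal subspaces gives $\operatorname{tr}K\ge0$. This contradicts $\operatorname{tr}K=\langle A+A^T,N\rangle<0$, so no such fixed point exists.

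**A building block.** Arbitrarily long plateaus are nevertheless possible. For $s\ge2$, let
$$
A=-D,\qquad D=\begin{bmatrix}2&s\\s&s^2\end{bmatrix},\qquad Y_0=\operatorname{diag}(-1,1).\tag{3.7}
$$
Then $\mathcal L(Y_0)=\operatorname{diag}(4,-2s^2)$. Also $\kappa+\kappa^{-1}=s^2+2+4/s^2$, so $s^2\le\kappa\le s^2+3$.

Given $0<2\eta\le q<1$, put $h=20q/\eta\ge40$ and $s=5+\sqrt{(h-3)^2-4}$. Then $40\le s\le h+2$, and $\kappa\le(22q/\eta)^2$. Define
$$
\Delta_0=5\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad K_0=-10\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\quad B_0=\Delta_0-\mathcal L(Y_0)=\begin{bmatrix}1&5\\5&2s^2+5\end{bmatrix}\succeq0.
$$
For the equation with right-hand side $B_0$, consider the two PSD matrices
$$
X^a=\mathcal G(B_0-\Delta_0-K_0)=\mathcal G\left(\begin{bmatrix}6&-10\\-10&2s^2+10\end{bmatrix}\right),\qquad X^b=\operatorname{diag}(0,1).
$$
The residual of $X^a$ is $\Delta_0+K_0$, with eigenvalues $10$ and $-20$. If only $-20$ is kept, the update is $Y_0$ and its projection is $X^b$. The residual of $X^b$ is
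$$
\begin{bmatrix}1&5-s\\5-s&5\end{bmatrix},
$$
with eigenvalues $h$ and $6-h$.

**A chain of blocks.** Take $k+1$ diagonal copies of $-D$, numbered $j=0,\dots,k$, with right-hand sides $q^jB_0$. Start from
$$
X_1=X^b\oplus qX^a\oplus\dots\oplus q^kX^a.
$$
We claim that, for $i\le k+1$, the blocks $j<i-1$ of $X_i$ are exact, block $i-1$ equals $q^{i-1}X^b$, and the blocks $j\ge i$ equal $q^jX^a$.

If this holds at step $i\le k$, then $\|R_i\|_2=hq^{i-1}$, and the truncation threshold is $20q^i$. Both eigenvalues in block $i-1$ are kept, so this block becomes exact. Only $-20q^i$ is kept in block $i$, which becomes $q^iX^b$. Nothing is kept in the later blocks. This proves the claim by induction.

**Theorem 3.3.** *For $0<2\eta\le q<1$ and $k\ge1$, there is an equation (1.1) of order $2k+2$, with symmetric $A$ and $\kappa\le(22q/\eta)^2$, and a PSD starting point such that IR with exact solves gives*
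$$
\|R_{i+1}\|_2=q\|R_i\|_2,\qquad i=1,\dots,k.
$$

The rate in (2.8) is thus optimal up to a constant. Letting $q\to1$ shows that no dimension-independent rate holds on the symmetric equations with $\kappa\le484/\eta^2$. The tie at the threshold is inessential, since every slightly smaller tolerance gives the same iterates.

## 4. Lower bounds for Cholesky-type IR

We now set $\eta=0$ and let $0<\omega\le1$.

### 4.1. Divergence for every splitting

One might hope to repair Cholesky-type IR by replacing the spectral splitting with another decomposition $R_i=B^+-B^-$, $B^\pm\succeq0$, perhaps adapted to $A$. The following example rules this out for general $A$.

**The equation.** Put $\varepsilon=\sqrt\omega/14$ and
$$
A_0=\begin{bmatrix}0&1&0\\1&0&-2\\0&2&0\end{bmatrix},\quad
E^+=\frac23\begin{bmatrix}4&0&2\\0&0&0\\2&0&1\end{bmatrix},\quad
E^-=\frac13\begin{bmatrix}5&0&4\\0&3&0\\4&0&5\end{bmatrix}.
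$$
One checks that
$$
E^\pm\succeq0,\quad\|E^\pm\|\le\tfrac{10}3,\quad A_0E^\pm+E^\pm A_0^T=0,\quad E^+-E^-=\operatorname{diag}(1,-1,-1).
$$
The eigenvalues of $E^-$ are $3$, $1$ and $1/3$, and $e^{\tau A_0}E^-e^{\tau A_0^T}=E^-$. Hence all singular values of $e^{\tau A_0}$ lie in $[1/3,3]$.

Let $A=(A_0-\varepsilon I)\oplus(-1)$ and $W=2e_4e_4^T$, so that $X=e_4e_4^T$. Extend $E^\pm$ by zeros. We have $3\le\|\mathcal L\|\le5$ and $\|\mathcal L^{-1}\|\le9/(2\varepsilon)$, which gives $\kappa\le315/\sqrt\omega$.

**The corrections.** Let $X_i=\operatorname{diag}(t,0,0,1)$ with $t>0$. Its residual is supported in the leading $2\times2$ block and has the eigenvalues $t(-\varepsilon\pm\sqrt{1+\varepsilon^2})$, both of modulus at least $3t/4$.

In any splitting we have $B^\pm\succeq\pm R_i$, so the leading $3\times3$ block of each $B^\pm$ has trace at least $3t/4$. The corresponding block of $\mathcal G(B^\pm)$ has trace at least $(3t/4)/(18\varepsilon)$. Therefore $\|\mathcal G(B^\pm)\|\ge t/(42\varepsilon)$.

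Let the solver return the PSD matrices $C^\pm=\mathcal G(B^\pm)+2tE^\pm$. Both are $\omega$-accurate, because
$$
\|\mathcal L(C^\pm)+B^\pm\|=4\varepsilon t\|E^\pm\|\le14\varepsilon t=\omega\cdot3\cdot\frac t{42\varepsilon}\le\omega\|\mathcal L\|\|C^\pm\|.
$$
The update is $Y_i=X+2t(E^+-E^-)$, and its projection is $\operatorname{diag}(2t,0,0,1)$.

**Backward stability.** For the spectral splitting, $B^\pm$ has rank one, and its range tends to that of $(1,\pm1,0,0)^T$ as $\varepsilon\to0$. For $z=(1,\pm1,0)^T$ we have $\det[z,A_0z,A_0^2z]=8$, so $(A_0,z)$ is controllable. The group $e^{\tau A_0}$ has period $2\pi/\sqrt3$.

Summing the integral for $\mathcal G(B^\pm)$ over periods shows that, for small $\varepsilon$, the leading $3\times3$ block of $C^\pm$ has smallest eigenvalue $\gtrsim t/\varepsilon$. Define $\delta A^\pm=2\varepsilon tE^\pm(C^\pm)^{-1}$ on this block, and extend it by zeros. Then $\|\delta A^\pm\|\lesssim\varepsilon^2\asymp\omega$, and
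$$
(A+\delta A^\pm)C^\pm+C^\pm(A+\delta A^\pm)^T+B^\pm=0.
$$

**Theorem 4.1.** *For $0<\omega\le1$ there is an equation of order four, with $\operatorname{rank}W=1$ and $\kappa\le315\,\omega^{-1/2}$, that has the following property. For every rule that splits the residual into a difference of two PSD matrices, there are $\omega$-accurate solves with which Cholesky-type IR doubles the error and the residual at every step, from starting points arbitrarily close to $X$. For the spectral splitting and sufficiently small $\omega$, each solve is exact for its own coefficient matrix within relative distance $O(\omega)$ of $A$.*

For small $\omega$, Theorem 2.2 shows that untruncated $LDL^T$-type IR converges on the same equation at the rate $O(\sqrt\omega)$, for all $\omega$-accurate solves.

### 4.2. Stagnation at the threshold

Suppose that $X_*=Y_+$ and $F=\mathcal R(Y)\succeq0$. Write $R=\mathcal R(X_*)$, and consider the PSD corrections
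$$
C^+=\mathcal G(R_+),\qquad C^-=\mathcal G(R_-+F).
$$
They satisfy $C^+-C^-=\mathcal G(R-F)=Y-X_*$, so the step returns $X_*$. The first solve is exact, and the second is $\omega$-accurate provided that
$$
\|F\|\le\omega\|\mathcal L\|\|C^-\|.\tag{4.1}
$$

**Symmetric coefficients.** Use (3.7) with $s=2\omega^{-1/3}$, $W=\operatorname{diag}(0,2s^2)$ and $Y=Y_0$. Then
$$
F=\operatorname{diag}(4,0),\qquad R=-s\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad R_-=\frac s2\begin{bmatrix}1&1\\1&1\end{bmatrix}.
$$
Let $d=\lambda_{\min}(D)$. Its unit eigenvector $y$ is proportional to $(1,-\zeta)^T$, where $\zeta=(2-d)/s$. Hence
$$
2d\,y^TC^-y=y^T(R_-+F)y=\frac s2+\frac{4-s\zeta}{1+\zeta^2}\ge\frac s2.
$$
Since $\|\mathcal L\|=2d\kappa$, the right side of (4.1) is at least $\omega\kappa s/2\ge\omega s^3/2=4$, as required.

**The family (3.1).** Take $Y=\operatorname{diag}(-16,1,1)$, so that $F=\Delta_*$ and $R_-=(K_*)_-$. Let $y$ be a unit left eigenvector of $A$ for $-\theta$. The first two columns of $A$ give
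$$
(\gamma+\theta)y_1+2\gamma sy_2=0,\qquad sy_3=(s^2-\theta)y_2.
$$
Thus $|y_2|\le|y_1|/s$ and $|y_3|\le|y_1|$, so $y_1^2\ge1/3$.

By (3.3), $y^TK_*y=-32\theta y_1^2\le0$, while $(K_*)_++(K_*)_-\succeq se_1e_1^T$. Therefore $y^TR_-y\ge s/6$, and
$$
\|C^-\|\ge\frac s{12\theta}\ge\frac{8s}{3\varepsilon}.
$$
As $\|\mathcal L\|\ge2s^2$ and $\|F\|=2\varepsilon$, condition (4.1) holds for $\omega\ge\varepsilon^2/s^3$.

**Theorem 4.2.** *In each of the following cases there are $\omega$-accurate solves for which untruncated Cholesky-type IR has a fixed point different from $X$:*

1. *for every $0<\omega\le1$, an equation of order two with symmetric $A$, $\operatorname{rank}W=1$ and $\kappa\le4\omega^{-2/3}+3$;*
2. *every equation (3.1) with $\omega\ge\varepsilon^2/s^3\asymp1/(\kappa\chi)$.*

For $\omega=u_s$, the bound in the first case is about $164$, $648$ and $2.6\times10^5$ in bf16, fp16 and fp32, respectively. The corresponding values of $1/u_s$ are $256$, $2048$ and $1.7\times10^7$.

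Theorems 4.1 and 4.2 limit what a solver-independent analysis can prove. They do not assert that a particular solver makes these errors. The sign function iteration in [2], for example, shares its matrix inverses between the two solves, so some of its errors may cancel.

## 5. Conclusions

We have shown that the PSD projection increases a Lyapunov residual by at most a constant multiple of $\chi=\sqrt{\kappa+\nu\kappa^2}$. With exact residuals and updates, and boundedly many discarded eigenvalues, this factor determines the worst-case range of projected IR. Truncation needs $\eta\chi$ to be small, and the Cholesky-type splitting needs $\omega\kappa\chi$ to be small. One family of equations of order three shows that both conditions are sharp up to constants throughout $1/\kappa\lesssim\nu\le1$. Separate examples give the corresponding thresholds for symmetric $A$.

Within this model, the full range $\kappa\asymp u_s^{-1}$ is guaranteed by the $LDL^T$-type formulation when $\sqrt r\,\eta$ is a small multiple of $u_s$, or of $\sqrt{u_s}$ for dissipative $A$. The safe truncation tolerance decreases as the condition number grows.

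We have not optimized the constants or the factor $\sqrt r$. It also remains open whether IR with exact solves can fail to converge on a fixed equation with symmetric $A$, where spurious fixed points are impossible.

## References

[1] P. Benner, P. Ezzatti, D. Kressner, E. S. Quintana-Ortí, and A. Remón. A mixed-precision algorithm for the solution of Lyapunov equations on hybrid CPU–GPU platforms. *Parallel Comput.*, 37:439–450, 2011.

[2] P. Benner and X. Liu. Mixed-precision iterative refinement for low-rank Lyapunov equations. arXiv:2510.02126, version of October 2026.

[3] R. Bhatia. *Matrix Analysis*. Springer, New York, 1997.

[4] D. Kressner, K. Lund, S. Massei, and D. Palitta. Compress-and-restart block Krylov subspace methods for Sylvester matrix equations. *Numer. Linear Algebra Appl.*, 28:e2339, 2021. Numbering as in arXiv:2002.01506.

[5] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 16:1–33, 1970.

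[6] J. Zhang and Y. Zhou. Newton-based mixed precision iterative refinement for large-scale sparse continuous-time algebraic Riccati equations. arXiv:2607.14742, 2026.
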